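# Interleaver-Proof Codes for Bit-Metric Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary code is called interleaver-proof if it is decoded reliably however its bits are assigned to the symbols and bit levels of a modulation scheme. Suppose every bit level has equivocation below one bit. It is shown that interleaver-proof low-density parity-check codes then approach Böcherer's rate for shaped bit-metric decoding, provided the decoder maximizes the bit metric exactly. Belief propagation behaves differently. If the levels have unequal equivocations, then unpunctured interleaver-proof codes need strictly more parity checks per channel use, by an amount that does not depend on their degrees or structure. This converse is proved for all memoryless channels in the tree-like regime of density evolution, and for erasure levels on all Tanner graphs with any number of iterations. With one erasure level and $m-1$ noiseless levels, belief propagation needs $\Theta(\log m/\log\log m)$ checks per channel use, while exact decoding needs less than one.

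## I. Introduction

In *bit-interleaved coded modulation* (BICM), an *interleaver* distributes the bits of a binary codeword over the $m$ bit levels of a sequence of channel symbols [1]. A receiver that uses *bit-metric decoding* (BMD) computes one soft value per bit and ignores the dependence among the levels. Let $\boldsymbol B=(B_1,\dots,B_m)$ be the label of the channel input and let $Y$ be the output. Böcherer showed in [2], see also [3], that for any joint distribution of the label bits, BMD achieves the rate

$$
\mathbb H(\boldsymbol B)-\rho_0,\qquad \rho_0=\sum_{a=1}^m h_a,\qquad h_a=\mathbb H(B_a|Y). \tag{1}
$$

The term $\rho_0$ is the number of parity checks spent per channel use.

No interleaver appears in (1). In the experiments of [2], however, the choice among four interleavers strongly affected the performance of one *low-density parity-check* (LDPC) code, and a joint design of code and interleaver was recommended. We ask whether this sensitivity can be avoided. Can a single code approach (1) with *every* interleaver? We call such a code *interleaver-proof*.

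Earlier work treats optimized or random interleavers. Interleavers are designed for given codes in [4], [5] and jointly with the code in [6]. With a uniformly random interleaver, all code bits see the same mixture of the levels. Spatially coupled codes then approach (1) under *belief propagation* (BP) by [7], see also [8]. The polar codes of [9] tolerate the $m!$ permutations of whole parallel channels, with the partition of the code bits held fixed.

On the converse side, Gallager's rate bound [10] was extended to parallel channels in [11]. That bound holds for every decoder, and its gap to capacity vanishes as the check degrees grow. In [12], certain LDPC codes designed for maximum-likelihood decoding on block-fading channels were found to lose diversity under BP. We know of no earlier bound for the worst interleaver that is uniform over all degrees and code structures.

In Sec. II, we show that interleaver-proof LDPC codes approach (1) under exact BMD if all $h_a<1$. In Sec. III, we show that unpunctured codes cannot do so under BP unless all $h_a$ are equal. For general channels, we prove this in the regime described by density evolution. For erasure levels, we need no assumption on the graph, and we determine the order of the loss when one of many levels is noisy. Sec. IV applies the results to Gray-labeled *amplitude shift keying* (ASK).

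## II. Achievable Rate for Every Interleaver

Consider $N$ independent copies of $(\boldsymbol B,Y)$ and let $n=mN$. An interleaver is a bijection from the $n$ code bits to the $n$ pairs (channel use, bit level). It is known to the receiver. If code bit $i$ is assigned to level $a$ of some channel use, then $V_i$ denotes that label bit. Its soft information is

$$
I_i=\ln\frac{P_{B_a|Y}(0|Y)}{P_{B_a|Y}(1|Y)},
$$

evaluated at the output of that channel use. As in [2], it includes the a-priori information. We write $L_i=(1-2V_i)I_i$.

Let $\boldsymbol H$ be a binary $r\times n$ parity-check matrix. The decoder estimates $V^n$ from $I^n$ and the syndrome $\boldsymbol HV^n$. This is the usual coset model: both ends know a randomly drawn coset, and the transmitted word is distributed as $V^n$ conditioned on it. The word carries at least $\mathbb H(\boldsymbol B)-r/N$ bits per channel use. For uniform labels, the model is BICM with a random scrambler.

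We consider sequences of matrices with $N\to\infty$ and call $\liminf r/N$ their *redundancy*. Two conventions hold throughout. Every column of $\boldsymbol H$ is transmitted, so there are no punctured nodes. Every row is counted, as in the design rate.

*Exact BMD* returns the word of the coset with the largest product of bit posteriors. With ties counted as errors, it fails if and only if

$$
\langle c,L\rangle=\sum_i c_iL_i\le 0\quad\text{for some codeword }c\ne0 .
$$

BP is the sum-product algorithm on the Tanner graph of $\boldsymbol H$. Its errors are those of BP with syndrome zero and inputs $L^n$. A sequence of matrices is *interleaver-proof* if its error probability, maximized over all $n!$ interleavers, tends to zero. For exact BMD we use the word error probability. For BP we require only that the average bit error probability vanishes.

**Theorem 1.** *Suppose $h_a<1$ for all $a$ and let $\rho>\rho_0$. There is a sequence of matrices with at most $\rho N$ rows and bounded row weight that is interleaver-proof under exact BMD.*

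*Proof:* See Appendix A. ∎

The interleaver also decides which bits share a symbol and therefore have dependent noise. Theorem 1 covers all of these choices at once.

## III. Converse for Belief Propagation

### A. General Bit Levels

Let BP run for $\ell=\ell(N)\ge1$ iterations. We call the sequence *tree-like* if there is an $s_n=o(\sqrt n)$ such that, for all but $o(n)$ code bits, the computation graph of $\ell$ iterations is a tree with at most $s_n$ variable nodes. Irregular, protograph and spatially coupled ensembles with bounded degrees have this property when $\ell$ grows slowly enough. Their BP thresholds are defined in this regime [13].

**Theorem 2.** *Suppose $h_1,\dots,h_m$ are not all equal. There is an $\epsilon>0$, depending only on the distribution of $(\boldsymbol B,Y)$, such that every tree-like sequence that is interleaver-proof under BP has redundancy at least $\rho_0+\epsilon$.*

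*Proof:* See Appendices B and C. ∎

The idea is to run BP with a random interleaver and stop when a small fraction of the bits has been decoded. Near the rate (1), most other bits have contributed almost nothing at that moment. We move good levels to the decoded bits, where they are wasted, and the worst level to bits that have not contributed. The checks then no longer suffice for the undecoded part.

The hypothesis cannot be omitted. If the $m$ values $L_i$ of a symbol are independent and identically distributed, then all interleavers are equivalent, and redundancy $\rho_0$ is approached by [7].

### B. Erasure Levels

We speak of *erasure levels* if $I_i\in\{0,\pm\infty\}$ almost surely. Then $h_a$ is the erasure probability of level $a$. Erasures within a symbol may be dependent. BP reduces to *peeling*: as long as some check has exactly one erased neighbor, that neighbor is recovered.

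**Theorem 3.** *For erasure levels with $h_1,\dots,h_m$ not all equal, there is an $\epsilon>0$ such that every sequence that is interleaver-proof under BP has redundancy at least $\rho_0+\epsilon$. Degrees, cycles and the number of iterations are unrestricted.*

*Proof:* See Appendix D. ∎

### C. Many Levels

The next result shows that the ratio of the required redundancy to $\rho_0$ is unbounded.

**Theorem 4.** *Fix $0<p<1$. Let one level be erased with probability $p$ and let the other $m-1$ levels be noiseless, so that $\rho_0=p$. Let $\rho_{\rm BP}(m)$ be the infimum of the redundancies of all sequences that are interleaver-proof under BP. There are $c_1,c_2>0$, depending only on $p$, such that for all large $m$,*

$$
c_1\frac{\log m}{\log\log m}\le\rho_{\rm BP}(m)\le c_2\frac{\log m}{\log\log m}.
$$

*Proof:* See Appendix E. ∎

## IV. Gray-Labeled ASK in Gaussian Noise

Let $Y=d\cdot x_{\boldsymbol B}+Z$, where $Z$ is standard Gaussian. The points $x\in\{\pm1,\pm3,\dots,\pm(2^m-1)\}$ are labeled by the binary reflected Gray code.

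### A. Shaped 8-ASK

The system of [2] uses the amplitudes $1,3,5,7$ with probabilities $0.4415$, $0.3209$, $0.1654$, $0.0722$. Its rate (1) equals 2 bits at $d\approx1.184$.

The sign of $Y$ is then wrong with probability below $0.053$, so $h_1<0.30$ by Fano's inequality. To bound $h_3$, reveal which of the pairs $\pm\{1,3\}$, $\pm\{5,7\}$ contains the input. Bounding the mutual information within each pair by the Gaussian capacity at the pair's variance gives $h_3>0.34$. Thus Theorems 1 and 2 both apply to this channel and input distribution.

### B. Large Constellations

**Corollary 1.** *Fix $d>0$ and let $\boldsymbol B$ be uniform. Then $\rho_0$ is bounded in $m$. For large $m$, every tree-like sequence that is interleaver-proof under BP has redundancy at least $c\log m/\log\log m$, where $c>0$ depends only on $d$.*

*Proof:* See Appendix E. ∎

### C. Discussion

The design in [2] puts all parity bits on the sign level and therefore needs redundancy at most one. In the setting of Corollary 1, interleaver-proof BP codes exceed this budget once $m$ is large.

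The constants $\epsilon$ that our proofs give for Theorems 2 and 3 are very small. They show that the sensitivity to the interleaver cannot be designed away, but they do not predict its size for the code simulated in [2].

## V. Conclusions

We showed that sensitivity to the interleaver depends on the decoder. If all levels have equivocation below one bit, sparse codes approach the rate (1) with every interleaver under exact BMD. Under BP, unequal levels force a rate loss, both for tree-like decoding and for arbitrary graphs with erasure levels.

The exact loss remains open, even for two erasure levels. We also do not know whether punctured nodes can remove it, or whether Theorem 2 holds for BP run beyond the tree-like regime.

## Appendix

We write $\bar h=\rho_0/m$. The binary entropy function is $H_{\rm b}$, and $\partial$ denotes neighborhoods in the Tanner graph. "With high probability" (whp) means with probability tending to one as $N\to\infty$. Error terms are uniform over interleavers and over the profiles of Appendix B.

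### A. Proof of Theorem 1

We first obtain short decoding lists, using the linear independence argument of [14], which was applied to LDPC codes in [15]. We then pass to unique decoding by resampling. For symmetric channels, a passage from list decoding to unique decoding is given in [16].

*Constants:* Choose $\eta>0$ with $\bar h+8\eta\le\rho/m$. Regular LDPC codes of column weight three and any fixed larger row weight attain linear minimum distance [10]. So for some $0<\delta<1/2$ and all large $n$, there is a matrix $\boldsymbol H_1$ with at most $\eta n$ rows, bounded row weight and minimum distance at least $\delta n$.

Let $\psi(x)=\log_2(1+e^{-x})$. On level $a$ we have $\mathbb E\psi(L)=h_a$, so the negative part of $L$ is integrable. Since $h_a<1$, we also have $\mathbb EL=\mathbb E[|L|\tanh(|L|/2)]>0$. Fix $\mu>0$ below all $m$ of these means and put $\zeta=\frac13\min\{\eta/2,\mu\delta\}$.

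Clip $L$ to a large interval $[-\Lambda,\Lambda]$ with $\Lambda\ge\eta$, and round down to a fine grid $\mathcal Q$ in this interval. The result $\tilde L$ satisfies, on every level,

$$
\mathbb E\psi(\tilde L)\le h_a+\eta,\qquad \mathbb E\tilde L\ge\mu,\qquad \mathbb E(\tilde L-L)^+\le\zeta .
$$

*Code Construction:* Call $\lambda\in\mathcal Q^n$ typical if $\sum_i\psi(\lambda_i)\le(\bar h+2\eta)n$. For typical $\lambda$, the number of $c\in\{0,1\}^n$ with $\langle c,\lambda\rangle\le\eta n$ is at most

$$
e^{\eta n}\prod_i(1+e^{-\lambda_i})\le2^{(\bar h+4\eta)n}.
$$

Append to $\boldsymbol H_1$ another $r_2=\lceil(\bar h+6\eta)n\rceil$ independent rows. Each is the modulo-2 sum of $k$ independent, uniformly chosen unit vectors, with $k$ odd. Take $D$ linearly independent codewords of $\boldsymbol H_1$. A new row is orthogonal to all of them with probability

$$
2^{-D}\sum_{c\in\text{span}}(1-2|c|/n)^k\le2^{-D}+(1-2\delta)^k\le2^{1-D},
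$$

where $|c|$ is the Hamming weight and $k$ is chosen large in terms of $D$. For a large constant $D$, we have

$$
|\mathcal Q|^n\,2^{D(\bar h+4\eta)n}\,2^{-(D-1)r_2}<1 .
$$

By the union bound, we can fix the new rows so that, for every typical $\lambda$, the list of codewords with $\langle c,\lambda\rangle\le\eta n$ has fewer than $2^D$ members. The matrix has at most $\rho N$ rows. We may assume that its code contains a nonzero word.

*Analysis:* Fix any interleaver. Let $M(\lambda)$ be the minimum of $\langle c,\lambda\rangle$ over nonzero codewords, and let $\bar M=\mathbb EM(\tilde L)$. Changing one channel use changes $M$ by at most $2m\Lambda$. By McDiarmid's inequality, $M(\tilde L)=\bar M+o(n)$ whp.

Resample each channel use independently with probability $\vartheta=\eta/(8\Lambda)$. The resulting vector $\tilde L'$ has the same distribution as $\tilde L$. Whp, $\tilde L$ is typical and $\|\tilde L-\tilde L'\|_1\le\eta n/2$. Codewords outside the list of $\tilde L$ then satisfy $\langle c,\tilde L'\rangle\ge\eta n/2$.

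For a nonzero codeword in the list, and conditioned on $\tilde L$, the variable $\langle c,\tilde L'\rangle$ has variance $O(n)$ and mean at least $(1-\vartheta)M(\tilde L)+\vartheta\mu\delta n$. The list has bounded size, so Chebyshev's inequality gives

$$
\bar M\ge\min\{\eta n/2,\ (1-\vartheta)\bar M+\vartheta\mu\delta n\}-o(n).
$$

Hence $\bar M\ge3\zeta n-o(n)$. Whp, every nonzero codeword therefore satisfies

$$
\langle c,L\rangle\ge M(\tilde L)-\sum_i(\tilde L_i-L_i)^+\ge2\zeta n-o(n)>0.\qquad∎
$$

### B. Random Interleavers with a Given Profile

Let $\mathsf w_a$ be the distribution of $L_i$ on level $a$. A *profile* is a nonnegative matrix $(\omega_{ia})$ with $\sum_a\omega_{ia}=1$ and $\sum_i\omega_{ia}=N$, like the assignment matrices of [5]. It gives bit $i$ the mixture $\sum_a\omega_{ia}\mathsf w_a$.

**Lemma 1.** *For every profile, there is a random interleaver with the following properties.*

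*(a) On any set of at most $s_n=o(\sqrt n)$ bits, the $L_i$ are within total variation distance $o(1)$ of independent variables with these mixtures.*

*(b) For erasure levels, the erased set $\tilde E$ can be coupled with a set $E$ that contains each $i$ independently with probability $\sum_a\omega_{ia}h_a$, so that $\mathbb E|E\triangle\tilde E|=O(\sqrt n)$.*

*Proof:* Draw the level of each bit independently from its row of the profile. Every level receives $N$ bits, up to a mean deviation of $O(\sqrt n)$. Move uniformly chosen surplus bits from overfull to underfull levels. Then assign the bits of each level to the channel uses by independent uniform bijections.

A given bit is moved with probability $O(n^{-1/2})$, and two given bits share a channel use with probability at most $1/N$. A union bound proves (a).

For (b), condition on the final levels and on the number of erasures in each level. The erased sets of the levels are then independent uniform subsets of the given sizes. The same is true for independent erasures. In both models the sizes have mean $h_aN$ and variance $O(N)$, so we couple the subsets by nesting them. The moved bits add $O(\sqrt n)$ to the expected difference. ∎

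### C. Proof of Theorem 2

*Densities:* The $\mathsf w_a$ are symmetric densities in the sense of [13]. We use the following facts from [17, Props. 3, 4, 6–8].

Let $\circledast$ and $\boxtimes$ be the variable and check node operations. Their identities are the useless density $\Delta_0$ and the perfect density $\Delta_\infty$, respectively. We write $\mathsf x'\preceq\mathsf x$ if $\mathsf x$ is degraded with respect to $\mathsf x'$. Both operations preserve this order. The entropy $\mathbb H(\mathsf x)=\int\psi\,d\mathsf x$ is linear and monotone in this order, and $\mathbb H(\mathsf w_a)=h_a$. We have

$$
\mathbb H(\mathsf x\circledast\mathsf y)+\mathbb H(\mathsf x\boxtimes\mathsf y)=\mathbb H(\mathsf x)+\mathbb H(\mathsf y), \tag{2}
$$

$$
\mathbb H\big((\mathsf x'-\mathsf x)\circledast(\mathsf y'-\mathsf y)\big)\ge0\quad\text{if }\mathsf x'\preceq\mathsf x,\ \mathsf y'\preceq\mathsf y, \tag{3}
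$$

$$
1-\mathbb H(\mathsf x)=\sum_{k\ge1}\gamma_kM_k(\mathsf x),\qquad\gamma_k=\frac1{2k(2k-1)\ln2}. \tag{4}
$$

The $\gamma_k$ sum to one. The moments $M_k(\mathsf x)=\int\tanh^{2k}(t/2)\,\mathsf x(dt)$ are multiplicative under $\boxtimes$. From $H_{\rm b}(q)\le2\sqrt{q(1-q)}$ and Jensen's inequality, we also get

$$
M_k(\mathsf x)\le M_1(\mathsf x)\le1-\mathbb H(\mathsf x)^2. \tag{5}
$$

Fix a tree-like sequence that is interleaver-proof under BP. Call a vector $\mathsf c=(\mathsf c_i)$ of densities *admissible* if $\mathsf c_i\preceq\sum_a\omega_{ia}\mathsf w_a$ for all $i$ and some profile. Lemma 1(a), Fano's inequality and monotonicity give the following.

(∗) For every admissible $\mathsf c$, after $\ell$ iterations of edgewise density evolution on the Tanner graph, the entropies of the $n$ decision densities sum to $o(n)$.

*Potential:* A *state* $\mathsf x$ assigns a density $\mathsf x_{ij}$ to each edge between a variable $i$ and a check $j$. Define

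$$
\mathsf y_{ji}=\mathop{\boxtimes}_{i'\in\partial j\setminus i}\mathsf x_{i'j},\qquad
\mathsf s_j=\mathop{\boxtimes}_{i\in\partial j}\mathsf x_{ij},
$$

$$
\hat{\mathsf x}_{ij}=\mathsf c_i\circledast\mathop{\circledast}_{j'\in\partial i\setminus j}\mathsf y_{j'i},\qquad
\mathsf z_i=\mathsf c_i\circledast\mathop{\circledast}_{j\in\partial i}\mathsf y_{ji}.
$$

We use an edgewise form of the Bethe potential of [17], with the opposite sign:

$$
\Phi(\mathsf x,\mathsf c)=\sum_i\mathbb H(\mathsf z_i)+\sum_j(A_j-1),
$$

$$
A_j=1-\mathbb H(\mathsf s_j)+\sum_{i\in\partial j}\big[\mathbb H(\mathsf s_j)-\mathbb H(\mathsf y_{ji})\big].
$$

Consider independent events with probabilities $1-M_k(\mathsf x_{ij})$, $i\in\partial j$, and let $P_{jk}$ be the probability that at most one of them occurs. By (4),

$$
A_j=\sum_k\gamma_kP_{jk}\in[0,1]. \tag{6}
$$

A state is *sustained* by $\mathsf c$ if $\hat{\mathsf x}_{ij}\preceq\mathsf x_{ij}$ on every edge. An *update* replaces one $\mathsf x_{ij}$ by $\hat{\mathsf x}_{ij}$.

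**Lemma 2.** *An update of a sustained state gives a sustained state and does not decrease $\Phi$. If $\mathsf c$ is admissible and sustains $\mathsf x$, then $\Phi(\mathsf x,\mathsf c)\le o(n)$.*

*Proof:* An update degrades no density, so the state remains sustained. Updating edge $(i,j)$ changes $\mathsf y_{ji'}$ by some $\mathsf d_{i'}$ for each $i'\in\partial j\setminus i$. For each such $i'$, the change of $\mathsf s_j$ equals $\mathsf x_{i'j}\boxtimes\mathsf d_{i'}$. The change of $\Phi$ is thus

$$
\begin{aligned}
&\sum_{i'\in\partial j\setminus i}\big[\mathbb H(\hat{\mathsf x}_{i'j}\circledast\mathsf d_{i'})+\mathbb H(\mathsf x_{i'j}\boxtimes\mathsf d_{i'})-\mathbb H(\mathsf d_{i'})\big]\\
&\qquad\overset{(a)}=\sum_{i'\in\partial j\setminus i}\mathbb H\big((\hat{\mathsf x}_{i'j}-\mathsf x_{i'j})\circledast\mathsf d_{i'}\big)\overset{(b)}\ge0,
\end{aligned}
$$

where (a) uses (2) and (b) uses (3).

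Now sweep through all edges $\ell$ times. The resulting densities are at least as good as those of $\ell$ iterations of density evolution. By (∗) and (6), the final potential is at most $o(n)$. ∎

*Constants:* Number the levels so that $h_m$ is the largest equivocation. Put

$$
\bar{\mathsf c}=\tfrac1m\textstyle\sum_a\mathsf w_a,\quad \sigma=h_m-\bar h,\quad \tau=\dfrac{\sigma}{2m},\quad\theta=1-\tau^2,\quad g=M_1(\bar{\mathsf c}).
$$

Then $0<\tau<\bar h<1$ and $g>0$. Choose $k_0\ge1$ such that $k^2\theta^{k-1}\le\sigma/32$ for all $k>k_0$. Put

$$
\delta=\frac{\sigma g^{k_0}}{192k_0},\qquad\epsilon_0=\frac{\delta g\sigma}{8m}.
$$

We suppose that $r\le(\bar h+\epsilon_0)n$ for arbitrarily large $n$ and derive a contradiction. The theorem then holds with $\epsilon=m\epsilon_0$.

*Few checks have small degree:* Let $S$ be any set of variables and let $k_j=|\partial j\setminus S|$. Take $\mathsf c_i=\Delta_\infty$ on $S$ and $\mathsf c_i=\bar{\mathsf c}$ elsewhere. This vector is admissible and sustains the state $\mathsf x_{ij}=\mathsf c_i$. Repeated use of (3), followed by (2), gives

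$$
\mathbb H(\mathsf c_i)-\mathbb H(\mathsf z_i)\le\sum_{j\in\partial i}\big[\mathbb H(\mathsf c_i)-\mathbb H(\mathsf c_i\circledast\mathsf y_{ji})\big]=\sum_{j\in\partial i}\big[\mathbb H(\mathsf s_j)-\mathbb H(\mathsf y_{ji})\big].
$$

Hence $\Phi\ge\sum_i\mathbb H(\mathsf c_i)-\sum_j\mathbb H(\mathsf s_j)$. Lemma 2 and (4) now yield a form of Gallager's bound:

$$
\gamma_1\sum_jg^{k_j}\le\epsilon_0n+|S|+o(n). \tag{7}
$$

*Stopping the decoder:* Take $\mathsf c_i=\bar{\mathsf c}$ for all $i$. Start from $\mathsf x_{ij}=\Delta_0$ and update the edges cyclically. Initially $\Phi\ge\bar hn-r$: only checks of degree one send information, and each of them removes at most one bit of entropy and has $A_j=1$. So $\Phi\ge-\epsilon_0n$ throughout.

Let $S=\{i:\mathbb H(\mathsf z_i)\le\tau\}$. Initially, $S$ consists of the neighbors of the degree-one checks. By (7) for the empty set, there are fewer than $\delta n$ of them. Eventually $|S|=n-o(n)$ by (∗). One update adds only $o(n)$ variables to $S$, because every check of a tree-like sequence has degree $o(n)$. We can therefore stop at a state $\mathsf x$ with

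$$
\delta n\le|S|\le2\delta n .
$$

For $i\notin S$, we have $\mathsf z_i\preceq\hat{\mathsf x}_{ij}\preceq\mathsf x_{ij}$, so $M_k(\mathsf x_{ij})\le\theta$ by (5). By (6), $A_j\le k_j\theta^{k_j-1}$ whenever $k_j\ge1$. By (7), at most $6\delta g^{-k_0}n$ checks have $k_j\le k_0$. Since $r\le2n$,

$$
\sum_{i\notin S}\sum_{j\in\partial i}A_j=\sum_jk_jA_j\le6\delta k_0g^{-k_0}n+\frac{\sigma r}{32}\le\frac{\sigma n}8 .
$$

At least $n/2$ variables lie outside $S$. Among them we can thus choose a set $T$ of size $u=\lfloor\delta n/m\rfloor$ with

$$
\sum_{j\in\partial T}A_j\le\sigma u/4. \tag{8}
$$

*Changing the interleaver:* Choose $S'\subseteq S$ of size $(m-1)u$. Give level $m$ to $T$, the uniform mixture of the other levels to $S'$, and the uniform mixture of all levels to the remaining bits. This is a profile, so the following vector is admissible:

$$
\mathsf c_i'=\begin{cases}\mathsf w_m,&i\in T,\\ \Delta_\infty,&i\in S',\\ \bar{\mathsf c}\circledast\mathop{\circledast}_{j\in\partial i\cap\partial T}\mathsf y_{ji},&\text{otherwise.}\end{cases}
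$$

Put $\mathsf x'_{ij}=\Delta_0$ for $j\in\partial T$ and $\mathsf x'_{ij}=\mathsf x_{ij}$ otherwise.

The checks in $\partial T$ have degree at least two, since $T\cap S=\emptyset$. They now send $\Delta_0$ and have $A'_j=0$. Outside $T\cup S'$, their former messages have been absorbed into $\mathsf c'$. So on every edge with $j\notin\partial T$, the density $\hat{\mathsf x}_{ij}$ is unchanged or has become perfect. Hence $\mathsf c'$ sustains $\mathsf x'$.

The entropy $\mathbb H(\mathsf z_i)$ rises by at least $\sigma$ on $T$, falls by at most $\tau$ on $S'$, and is unchanged elsewhere. With (8),

$$
\Phi(\mathsf x',\mathsf c')\ge-\epsilon_0n+\sigma u-(m-1)\tau u-\frac{\sigma u}4\ge\Big(\frac{\delta\sigma}{4m}-\epsilon_0\Big)n-1 .
$$

The bracket is positive, which contradicts Lemma 2. ∎

### D. Proof of Theorem 3

On a general graph, the bits that are decoded first may depend on the erasure pattern, while the interleaver may not. We locate these bits from a small sample of variables, in the spirit of the fingerprints of [18].

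Suppose the theorem is false. A diagonal argument gives an interleaver-proof sequence with $r\le pn+o(n)$, where $p=\bar h\in(0,1)$. In particular, $r\le n$ for large $n$.

*Matchings:* Put $\gamma=(\max_ah_a-\min_ah_a)/m$, so that $0<\gamma\le\min\{p,1-p\}$. Call a vector $(q_i)$ *allowed* if its average is $p$ and $|q_i-p|\le\gamma$ for all $i$. Every allowed vector is the vector of erasure probabilities of a profile: start from the uniform profile and shift weight between the best and the worst level.

Let $E$ have independent erasures with allowed probabilities. Peeling matches the recovered bits to distinct adjacent checks. By Lemma 1(b), a maximum matching between $E$ and the checks therefore misses $o(n)$ checks on average. The number of missed checks is at least

$$
W(E)=\max_J\big(|J|-|\partial J\cap E|\big),
$$

where $J$ ranges over sets of checks. One erasure changes $W$ by at most one. By McDiarmid's inequality, for each fixed $\beta>0$ and large $n$,

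$$
\Pr\{W(E)\ge\beta n\}\le e^{-\beta^2n}. \tag{9}
$$

From now on, $E$ has all erasure probabilities equal to $p$.

*The first checks:* Put $\kappa=(1-p)/4$. Choose $0<t<p\kappa/4$ with $H_{\rm b}(t)<p\kappa/8$. Peel the coupled set $\tilde E$ one bit at a time, and let $J$ be the set of the first $\lfloor tn\rfloor$ checks used. Whp this set exists. Its neighbors in $\tilde E$ are exactly the bits that it recovers. We claim that whp

$$
|\partial J\cap E|\le|J|+o(n),\qquad|\partial J|\le\kappa n. \tag{10}
$$

The first bound follows from the coupling. For the second, a fixed set of more than $\kappa n$ variables contains at most $p\kappa n/2$ erasures with probability at most $e^{-p\kappa n/8}$. There are at most $2^{H_{\rm b}(t)n}$ candidates for $J$, so a union bound applies.

*Sampling maps:* We next show the following. For every $\eta>0$, there is a $D$ such that for all large $n$ some map $\phi$ has these properties:

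- it sends all but $\eta n$ checks to adjacent variables;
- its image has size at most $\eta n$;
- each variable has at most $D$ preimages.

We may assume $\eta<1$. Choose $k$ with $(1-\eta/4)^k\le\eta/8$. Take $D$ independent copies of $E$ and a maximum matching for each. As long as a check has had fewer than $k$ distinct partners, the next copy avoids all of them with probability at least $(1-p)^k$. In that case, the check is unmatched or gains a new partner. For large $D$, the expected number of checks with fewer than $k$ distinct partners is thus at most $\eta n/8+o(n)$.

Now mark each variable independently with probability $\eta/4$, and map each check to a marked partner if it has one. The expected numbers of marked variables and of unmapped checks are both at most $\eta n/4+o(n)$. Markov's inequality gives the required map.

*Locating the first bits:* Choose $s$ with $(1-p/4)^s<t/3$. Put $\eta_s=t/(2s)$. For $b=s,s-1,\dots,1$, fix a sampling map $\phi_b$ with parameters $\eta_b,D_b$, and put

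$$
\beta_b=\frac{\gamma pt}{24D_b},\qquad\eta_{b-1}=\min\Big\{\eta_b,\frac{\beta_b^2}{2s}\Big\}.
$$

These maps are deterministic. Let $K_0$ be the set of checks on which all of them are defined. With $U=E\setminus\partial J$, put

$$
K_b=\{j\in K_{b-1}:\phi_b(j)\notin U\}.
$$

Every $K_b$ contains $J\cap K_0$ and so has at least $tn/3$ elements. By the choice of $s$, there is a $b$ with $|K_b|\ge(1-p/4)|K_{b-1}|$. For the first such $b$, define the weights

$$
\nu_i=\frac{|K_{b-1}\cap\phi_b^{-1}(i)|}{D_b}\in[0,1],\qquad v=\frac1n\sum_i\nu_i\ge\frac t{3D_b}.
$$

Write $\nu(F)=\sum_{i\in F}\nu_i$. By construction,

$$
\nu(U)\le pvn/4,\qquad\beta_b\le\gamma pv/8. \tag{11}
$$

The vector $\nu$ is determined by $b$ and by the intersection of $U$ with the images of $\phi_1,\dots,\phi_{b-1}$. So it belongs to a deterministic list $\mathcal N_b$ of at most $2^{\beta_b^2n/2}$ vectors.

*Changing the interleaver:* Let $\xi_1,\dots,\xi_n$ be uniform on $[0,1]$, independent of each other and of everything above. For a listed vector $\nu$ with average $v$, obtain $E_\nu$ from $E$ as follows. Delete $i\in E$ if $\xi_i<\gamma\nu_i$, and insert $i\notin E$ if $\xi_i<\gamma pv/(1-p)$.

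For fixed $\nu$, the set $E_\nu$ has independent erasures with the allowed probabilities $p+\gamma p(v-\nu_i)$. We apply (9), Hoeffding's inequality and a union bound. Whp, for all $b$ and all $\nu\in\mathcal N_b$,

$$
W(E_\nu)<\beta_bn,\qquad\nu(E)\ge(pv-\beta_b)n. \tag{12}
$$

For the vector $\nu$ selected above, (11) and (12) give $\nu(E\cap\partial J)\ge pvn/2$. The $\xi_i$ are independent of $E$ and $J$. By Chebyshev's inequality and (10), whp

$$
\begin{aligned}
W(E_\nu)&\ge|J|-|\partial J\cap E_\nu|\\
&\ge\frac{\gamma pvn}2-\frac{\gamma pv}{1-p}\,\kappa n-o(n)\\
&=\frac{\gamma pvn}4-o(n)\ \ge\ 2\beta_bn-o(n).
\end{aligned}
$$

This contradicts (12). ∎

### E. Proofs of Theorem 4 and Corollary 1

The problem is a randomized relative of that of selective families [19], in which *every* small set must have a check that meets it exactly once. The upper bound uses expander decoding [20].

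*Lower bound:* Consider an interleaver-proof sequence with $r\le\rho N$. Peeling uses one check per recovered bit, so $\rho\ge p$. For a small enough $c=c(p)>0$, the number $t=c/\ln(2+\rho)$ satisfies

$$
t\le p/8,\qquad t\ln(3\rho/t)\le p/32 .
$$

Let $S$ be any set of at least $N$ variables. Put the noisy level on a uniformly random $N$-subset of $S$. Given its size, the erased set $E$ is uniform in $S$. Whp, $|E|\ge pN/2$ and peeling recovers at least $tN$ bits. The first $\lfloor tN\rfloor$ checks used then form a set $J$ with $|\partial J\cap E|=|J|\le|E|/4$. Each of these checks has a neighbor in $S$.

For a fixed $J$ with $|\partial J\cap S|\ge|S|/2$, Hoeffding's inequality for sampling without replacement gives

$$
\Pr\{|E|\ge pN/2,\ |\partial J\cap E|\le|E|/4\}\le e^{-pN/16}.
$$

There are at most $(3\rho/t)^{tN}\le e^{pN/32}$ candidates for $J$. Hence there is a set $J$ of $\lfloor tN\rfloor$ checks, all adjacent to $S$, with $|\partial J\cap S|<|S|/2$.

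Start with all $n$ variables and repeatedly replace $S$ by $S\setminus\partial J$. This can be done at least $\log_2m$ times, and the sets $J$ are disjoint. Thus $\rho\ln(2+\rho)\ge c\log_2m$, which gives the lower bound.

*Code Construction:* For large $m$, put

$$
l=\lceil2\log_2m\rceil,\qquad D=\left\lfloor\frac{\ln l}{2\ln(1/(1-p))}\right\rfloor,\qquad s=\lceil10N/D\rceil .
$$

Take $l$ groups of $256s$ checks. Join each variable to one independently and uniformly chosen check in each group. The redundancy is $2560\,l/D=O(\log m/\log\log m)$.

The probability that some set of $u\le s$ variables has fewer than $3lu/4$ neighbors is at most

$$
\Big(\frac{3n}u\Big)^u2^{lu}\Big(\frac u{256s}\Big)^{lu/4}\le\Big(\frac u{2s}\Big)^u .
$$

These terms sum to $o(1)$. The expected number of 4-cycles is bounded in $N$. We can therefore fix a graph in which $o(N)$ variables lie on 4-cycles and

$$
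|\partial F|\ge\tfrac34l|F|\quad\text{for all sets }F\text{ of at most }s\text{ variables}. \tag{13}
$$

*Analysis:* Let $S$ be the set of the $N$ bits on the noisy level. Call a check heavy if it has more than $D$ neighbors in $S$, and light otherwise. There are at most $lN/D$ heavy checks.

Let $F$ be a set of at most $s$ variables, each with more than $l/2$ heavy checks. Then $|\partial F|\le lN/D+l|F|/2$, and (13) gives $|F|\le4N/D<s$. So there are at most $4N/D$ such variables in total.

Consider any other variable that lies on no 4-cycle. It has at least $l/2$ light checks. Each of them is free of other erasures with probability at least $(1-p)^D\ge l^{-1/2}$, independently. The probability that none is free is at most $e^{-\sqrt l/2}\le1/D$. One erasure affects at most $lD$ of these events, so whp at most $2N/D$ of them occur.

Whp, the first iteration therefore leaves at most $6N/D+o(N)\le s$ erasures. By (13), every nonempty set of at most $s$ variables has a check that meets it exactly once. So peeling recovers all remaining bits. This proves Theorem 4. ∎

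*Proof of Corollary 1:* Let $Q$ be the Gaussian tail function. Level $a$ of the Gray code changes its value $2^{a-1}$ times along the constellation. The nearest-point decision for this level thus errs with probability at most $2^{a-m}\sum_{k\ge1}Q((2k-1)d)$. By Fano's inequality, $\rho_0$ is bounded in $m$.

The points split into adjacent pairs whose labels differ in level $m$. Revealing the pair upgrades $\mathsf w_m$ to a symmetric channel with error probability $Q(d)$. Such a channel is degraded with respect to the erasure channel with $p=2Q(d)$ [13].

Hence, for every set of $N$ bits, the vector that has this erasure channel on the set and $\Delta_\infty$ elsewhere is admissible. By (∗), a tree-like interleaver-proof sequence for ASK is also interleaver-proof for the channel of Theorem 4. The lower bound of that theorem applies. ∎

## References

[1] G. Caire, G. Taricco, and E. Biglieri, "Bit-interleaved coded modulation," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, 1998.

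[2] G. Böcherer, "Probabilistic signal shaping for bit-metric decoding," arXiv:1401.6190, 2014.

[3] G. Böcherer, "Achievable rates for shaped bit-metric decoding," arXiv:1410.8075, 2014.

[4] Y. Li and W. E. Ryan, "Bit-reliability mapping in LDPC-coded modulation systems," *IEEE Commun. Lett.*, vol. 9, no. 1, 2005.

[5] C. Häger, A. Graell i Amat, A. Alvarado, F. Brännström, and E. Agrell, "Optimized bit mappings for spatially coupled LDPC codes over parallel binary erasure channels," arXiv:1309.7583, 2013.

[6] F. Steiner, G. Böcherer, and G. Liva, "Protograph-based LDPC code design for bit-metric decoding," arXiv:1501.05595, 2015.

[7] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[8] A. Yedla, M. El-Khamy, J. Lee, and I. Kang, "Performance of spatially-coupled LDPC codes and threshold saturation over BICM channels," arXiv:1303.0296, 2013.

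[9] E. Hof, I. Sason, S. Shamai, and C. Tian, "Capacity-achieving polar codes for arbitrarily permuted parallel channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[10] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[11] I. Sason and G. Wiechman, "On achievable rates and complexity of LDPC codes for parallel channels with application to puncturing," arXiv:cs/0508072, 2005.

[12] J. J. Boutros, A. Guillén i Fàbregas, E. Biglieri, and G. Zémor, "Low-density parity-check codes for nonergodic block-fading channels," arXiv:0710.1182, 2007.

[13] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[14] V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Probl. Peredachi Inf.*, vol. 17, no. 4, 1981.

[15] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, and M. Wootters, "LDPC codes achieve list decoding capacity," in *Proc. FOCS*, 2020.

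[16] F. Pernice, O. Sprumont, and M. Wootters, "List-decoding capacity implies capacity on the q-ary symmetric channel," in *Proc. STOC*, 2025.

[17] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels," arXiv:1309.7543, 2013.

[18] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[19] A. Clementi, A. Monti, and R. Silvestri, "Selective families, superimposed codes, and broadcasting on unknown radio networks," in *Proc. SODA*, 2001.

[20] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.
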